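# One-Probe Path Planning in Fixed Dimension: Algorithm and Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

An experience-based planner answers a new task by trying a cheap local planner from one stored configuration after another. Chen showed that such a planner learns whenever the configuration space is covered by $m$ components within which local planning succeeds. He also showed that the scan can take on the order of $m$ tries, which can cancel the speedup. We show that in $\mathbb R^d$ the scan can be reduced to a single try, given independent goals from a fixed distribution and a complete backup planner. For straight-line local planning in any closed $m$-coverable space, our algorithm fails on its first try with probability $O((\log n)^{m+d+1}/n)$ after $n$ training tasks. The constant depends only on $m$ and $d$, and training takes time polynomial in $n$ for fixed $d$. If the components are convex, any symmetric local planner may be used, and an exponential-time variant achieves $O(m^d\log n/n)$. For fixed $d\ge2$, this rate is optimal up to the logarithm. Both algorithms construct new configurations from the training goals. In dimension eight, we prove that merely retrieving demonstrated configurations cannot achieve such guarantees.

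## 1 Introduction

Chen [7] asked when a slow but reliable path planner can be improved by a fast local planner together with experience. His algorithm, Adapt, stores configurations called markers. Given a new goal, it probes the markers with the fast planner, and it calls the slow planner only if every probe fails. A space is *$m$-coverable* if it is a union of $m$ components, each having the property that the fast planner joins any two of its points. In such a space, with a complete slow planner, Adapt needs that planner with probability at most $(m-1)/n$ after $n$ tasks.

This does not yet give a speedup, because probes also cost time. Let $r$ be the cost of a probe relative to a slow call. Chen proves that improvement is possible if $1/r>3m-2$, and that Adapt can fail to improve if $1/r\le 2m-1$. For his ten-joint example, the sufficient condition asks for a local planner over four thousand times faster than the global one.

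We show that this threshold disappears if the learner may use the coordinates of the goals. Our algorithm, Aim, is given no description of the obstacles. It learns a *selector*, which names one marker for each goal. We prove the following for independent, identically distributed goals in $\mathbb R^d$ and a complete slow planner.

1. With straight-line local planning in a closed $m$-coverable space, the selected marker fails with probability $O_{d,m}((\log n)^{m+d+1}/n)$. It is enough that no $m+1$ configurations be pairwise invisible (Theorem 5).
2. With convex components and any symmetric local planner, the best possible failure probability is of order $\min(1,m^d/n)$, up to a factor $\log n$, for fixed $d\ge2$ and $m\ge 4d$ (Theorems 7 and 8).
3. In both settings, the slow planner can be improved for **every** $r<1$, and the long-run cost per task can be brought arbitrarily close to $r$ (Theorem 9).

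The upper bounds do not depend on the goal distribution, the clearance, or the number of faces of the obstacles. This is possible even though the components themselves cannot be learned: convex sets have infinite VC dimension already in the plane. The idea is that goals too entangled to be told apart by hyperplanes can all be reached from a common point, and that this point can be computed from the goals.

## 2 Related Work

The closest work is [7], from which we take the framework and the cost model. The order of the probes is left there to a heuristic. Later systems retrieve paths or roadmap fragments from a library [3, 9], learn a similarity measure for retrieval [5], or attach a classifier to each experience [11]. Others preprocess a discretized goal region [12] or construct convex regions of free space [17]. We know of no earlier distribution-free guarantee that a bounded number of probes suffices under coverability alone.

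Matoušek and Valtr [16] proved that a closed planar set with no $m+1$ pairwise invisible points is a union of at most $18m^3$ convex sets. No such bound holds in $\mathbb R^4$, and closed $6$-coverable sets in $\mathbb R^5$ can require arbitrarily many convex pieces [8]. Our first result therefore does not reduce to the convex case.

Several of our tools are classical. Lemma 4 comes from the proof of Krasnosel'skii's theorem [13]. Helly's theorem, centerpoints, lexicographic minima, cyclic polytopes and triangulations of arrangements are treated in [15]. We pass from training to future performance by sample compression [14] and greedy covering [4]. Enlarging convex sets to polyhedra while keeping intersections empty appears in [2, 10]. Constructing new points to hit unknown convex sets is the idea behind weak $\varepsilon$-nets [1]. A weak net, however, does not say which of its points serves a given goal.

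## 3 Algorithmic Framework

The feasible configurations form a set $S\subseteq\mathbb R^d$ containing a home configuration $o$. Goals $w_1,w_2,\dots$ are drawn independently from an unknown distribution $\mu$ on $S$.

The planner slow costs $1$ and finds a path from $o$ to any goal. The planner fast costs $r$ and is a deterministic, symmetric, measurable test on pairs of points of $\mathbb R^d$. When it succeeds, it supplies a path, and we say that the two points *see* each other. The *go-straight* planner succeeds exactly when the segment between the points lies in $S$. The learner receives the coordinates of the goals and uses exact arithmetic. Its only other access to $S$ is through the two planners.

As a backup we use a simple form of Adapt, which we call Scan. It keeps a list of *anchors*, initially just $o$, and probes them in turn. If none sees the goal, it calls slow, stores the path, and makes the goal an anchor. No two anchors see each other.

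Aim builds its selector from the following objects.

**Definition 1** *Given training goals $w_1,\dots,w_n$:*

1. *A* hull *is the convex hull of at most $d+1$ of them.*
2. *A* junction *is the lexicographically least point of a nonempty intersection of at most $d$ hulls.*
3. *An ordered pair of disjoint hulls defines a* cut*: the closed halfspace that contains the first hull and is bounded by the perpendicular bisector of a shortest segment between them. (All shortest segments give the same bisector.) Intersecting hulls define the trivial cut $\mathbb R^d$.*
4. *A* cell *is an intersection of $d+1$ cuts.*
5. *A* rule *is a cell together with a junction. It is* valid *if the junction sees every training goal in the cell.*

```
Algorithm Aim(n)
  solve w_1, ..., w_n with Scan, keeping their paths;
  call fast(v, w_j) for every junction v and every j;
  while some training goal is uncovered do
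    append a valid rule whose cell contains the most
      uncovered training goals;
    attach its junction to one of those goals;
  h(w) := junction of the first rule whose cell contains w
          (or o, if there is none);
  for each later goal w do
    if not fast(h(w), w) then Scan(w);
```

Figure 1: Learning to plan with one probe.

In both models below, every goal sees itself. A small cell around a training goal then gives a valid rule, so the loop terminates. Attaching a junction needs no slow call, since the junction sees a goal whose path is stored.

For fixed $d$, training takes $n^{O(d^2)}$ arithmetic operations and fast calls. Aim does not need to know $m$. As in [7], we do not charge for evaluating the selector. For fixed $d$, point location evaluates a selector defined by $f$ cuts in $O(\log f)$ operations after polynomial preprocessing [6].

## 4 Performance Analysis

We first reduce learning to a covering problem on the training goals. We then solve that problem under two models and derive the resulting speedup. Throughout, $n\ge3$, and training goals are counted with multiplicity. A subscript on $O(\cdot)$ lists the only parameters on which its constant depends.

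| Variable | Meaning |
|---|---|
| $B_n$ | Probability, given the training on $n$ goals, that the selected marker does not see a new goal. |
| $B_n^{(L)}$ | The same probability for all of the first $L$ markers, when the learner orders several. |
| $F_T$ | Total cost of the first $T$ tasks, including training. |

Table 1: Performance measures.

**Lemma 1**

1. *Suppose the convex hulls of finitely many sets of training goals have a common point. The lexicographic minimum $v$ of their intersection is also the lexicographic minimum of the intersection of at most $d$ of them, and $v$ is a junction.*
2. *For every open or closed halfspace containing a training goal, some cut contains exactly the same training goals and has none on its boundary.*
3. *Given $f\ge1$ halfspaces, group the training goals according to which halfspaces contain them. Then the goals can be covered by $O_d(f^d)$ cells, each containing goals from only one group.*

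**Proof** (1) The points lexicographically smaller than $v$ form a convex set $D$ that misses the intersection. By Helly's theorem, some $d+1$ or fewer sets among $D$ and the given convex hulls have empty intersection. One of them must be $D$, which proves the first claim. By Carathéodory's theorem, each of the others contains a hull containing $v$. Then $v$ is the lexicographic minimum of the intersection of these hulls.

(2) If the halfspace contains all the goals, use the trivial cut. Otherwise the goals inside and outside it have disjoint convex hulls. The bisector of a shortest segment between these separates them strictly. Carathéodory's theorem places the two ends of the segment in hulls that define this cut.

(3) By (2), we may assume that no goal lies on a boundary hyperplane. We may therefore perturb these hyperplanes into general position. Enclose the goals in a large simplex. The part of the arrangement inside it has a triangulation into $O_d(f^d)$ simplices [15, Section 6.5]. Each simplex contains goals from at most one group. Discard those containing no goal, and apply (2) to the $d+1$ facet halfspaces of each remaining one. ∎

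**Lemma 2** *Fix a decoding procedure that turns a sequence of goals into a selector. Suppose a learner always outputs the decoding of at most $s\ge1$ training goals, and its selector succeeds on all training goals. Then*
$$\mathbf EB_n\le \frac{6s\ln n}{n}.$$

**Proof** We may assume $s\le n/2$. There are at most $2n^s$ index sequences of length at most $s$. The selector decoded from a fixed index sequence is independent of the other goals, of which there are at least $n-s$. Hence
$$\Pr(B_n>\varepsilon)\le 2n^se^{-\varepsilon(n-s)}.$$
Integrating the minimum of this bound and $1$ gives $\mathbf EB_n\le(s\ln n+2)/(n-s)$, which implies the claim. ∎

**Lemma 3** *If the training goals can always be covered by at most $k$ valid rules, then Aim satisfies $\mathbf EB_n=O_d(k\ln^2n/n)$.*

**Proof** Each greedy step covers at least a $1/k$ fraction of the uncovered goals, so Aim uses at most $1+k\ln n$ rules. A rule is specified by $2(d+1)^2+d(d+1)$ training goals. Apply Lemma 2. ∎

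### 4.1 Visibility Model

**Definition 2** *Under model $\mathcal M_v$, the set $S\subseteq\mathbb R^d$ is closed, fast is go-straight, and among any $m+1$ points of $S$ some two see each other.*

By the pigeonhole principle, this includes every closed space that is $m$-coverable under go-straight. The next lemma turns a failed probe into a point with a restricted view.

**Lemma 4** (Krasnosel'skii) *Let $T$ be compact, let $w\in T$, and suppose $[v,w]\not\subseteq T$. Then there are a point $z\in T$ and a closed halfspace $H$ such that $v\notin H$, while $H$ contains every $x$ with $[z,x]\subseteq T$.*

**Proof** Choose $p\in[v,w]\setminus T$ and a closed ball centered at $p$ that misses $T$. Slide the ball toward $w$ until it first touches $T$. Let $q$ be its center at that moment and $z$ a point of contact. Put
$$H=\{x:\langle x-z,z-q\rangle\ge0\}.$$
A segment from $z$ to a point outside $H$ enters the interior of the ball, and so leaves $T$.

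Because this is the first contact, $\langle w-p,z-q\rangle\ge0$. The vector $v-q$ is a negative multiple of $w-p$. Therefore
$$\langle v-z,z-q\rangle=\langle v-q,z-q\rangle-|z-q|^2<0,$$
and $v\notin H$. ∎

The following theorem says that coverability alone suffices for one-probe planning. Its proof divides any set of goals that is not seen by its centerpoint into two parts. One part is smaller by a constant factor, and the other has a simpler visibility structure.

**Theorem 5** *Under $\mathcal M_v$, with $\lambda=\lfloor(d+1)\ln n\rfloor$, Aim satisfies*
$$\mathbf EB_n=O_d\!\left(\binom{m-1+\lambda}{m-1}\frac{(m+\lambda)^d\ln^2n}{n}\right)=O_{d,m}\!\left(\frac{(\ln n)^{m+d+1}}{n}\right).$$

**Proof** For a nonempty set $X$ of training goals, let $\alpha(X)$ be the largest number of points of $S\cap\operatorname{conv}X$ no two of which see each other. Then $1\le\alpha(X)\le m$.

Consider the subsets $Y\subseteq X$ with $|Y|>d|X|/(d+1)$. Any $d+1$ of them share a goal, so by Helly's theorem their convex hulls have a common point. Let $v(X)$ be the lexicographically least such point. It lies in $\operatorname{conv}X$, and it is a junction by Lemma 1(1).

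We build a binary tree whose root is the set of all training goals. A node $X$ is a leaf if $v(X)$ sees every goal in $X$. Otherwise, choose a goal $w\in X$ that $v(X)$ does not see. Apply Lemma 4 to $T=S\cap\operatorname{conv}X$, $v(X)$ and $w$, obtaining $z$ and $H$. Give $X$ the children
$$X^+=X\cap H,\qquad X^-=X\setminus H.$$

The set $X^+$ is nonempty, because $z\in H\cap\operatorname{conv}X$. Its convex hull lies in $H$ and so omits $v(X)$. The definition of $v(X)$ now gives
$$|X^+|\le\frac d{d+1}|X|.\tag{1}$$
In particular, $X^-$ is nonempty.

The convex hull of $X^-$ is disjoint from $H$. A segment between two points of $T$ lies in $S$ exactly when it lies in $T$. Hence $z$ sees no point of $S\cap\operatorname{conv}X^-$, and $z$ can be added to any pairwise invisible set there. Thus
$$\alpha(X^-)\le\alpha(X)-1.\tag{2}$$

By (1) and (2), a path from the root has at most $\lambda$ plus steps and at most $m-1$ minus steps. Extend the sign sequence of each leaf to one with exactly these counts. Distinct leaves give distinct sequences, so there are at most $\binom{m-1+\lambda}{m-1}$ leaves.

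Each leaf $X$ consists of the training goals in an intersection of fewer than $m+\lambda$ halfspaces. By Lemma 1(3), it is covered by $O_d((m+\lambda)^d)$ cells containing no other training goal. Each of these cells forms a valid rule with $v(X)$. Lemma 3 completes the proof. ∎

The tree is used only in the analysis. Aim never has to locate an obstacle boundary.

For every $t>0$, we have $\binom{m-1+\lambda}{m-1}\le(1+t)^{m-1+\lambda}t^{-(m-1)}$. Taking $t=1/(2d+2)$ bounds the number of leaves by $(2d+3)^m\sqrt n$. The training time guaranteed by Theorem 5 is thus at most exponential in $m$. Convex components allow a polynomial bound.

### 4.2 Convex Model

**Definition 3** *Under model $\mathcal M_c$, there are convex sets $C_1,\dots,C_m\subseteq S$ whose union contains $o$ and has probability one, and fast succeeds between any two points of the same $C_i$.*

The sets are unknown to the learner. They may overlap and may have curved boundaries. Nothing is required of the rest of $S$, and fast need not be go-straight. Write
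$$M=\sum_{j=1}^d\binom mj\le\min(m^d,2^m).$$

We first suppose that the training goals are already sorted into classes. Even then, we cannot predict the class of a new goal. We can, however, narrow it down to a collection of classes that share a marker.

**Lemma 6** *Partition the training goals into at most $m$ nonempty classes, with convex hulls $K_i$. There is a selector $h$ such that:*

1. *for every training goal $w$ of class $i$, the point $h(w)$ is a junction lying in $K_i$;*
2. *$h(w)$ depends only on which of at most $2dM$ cuts contain $w$;*
3. *$h$ is decoded, by a fixed procedure, from at most $5d(d+1)M$ training goals.*

**Proof** For a nonempty set $\tau$ of class indices, put $K_\tau=\bigcap_{i\in\tau}K_i$. If $K_\tau\neq\emptyset$, let $v_\tau$ be its lexicographic minimum.

For each $\tau$ with $|\tau|\le d$, we construct affine functions $f^+_{\tau,i}$ and $f^-_{\tau,i}$, for $i\in\tau$, that are nonnegative on $K_i$. If $K_\tau\ne\emptyset$, let $[a,b]$ be the range of the last coordinate $x_d$ on $K_\tau$. Linear programming duality gives such functions with
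$$\sum_{i\in\tau}f^+_{\tau,i}(x)=b-x_d,\qquad\sum_{i\in\tau}f^-_{\tau,i}(x)=x_d-a.$$
If $K_\tau=\emptyset$, Farkas' lemma gives such functions with both sums identically $-1$.

Let $P_i$ be the polyhedron on which all the functions $f^\pm_{\tau,i}$ are nonnegative, so that $K_i\subseteq P_i$. For a point $w$, put $I(w)=\{i:w\in P_i\}$.

We claim that $K_{I(w)}\neq\emptyset$ whenever $I(w)\ne\emptyset$. Take a nonempty $\tau\subseteq I(w)$ with $|\tau|\le d$. Both sums above are nonnegative at $w$. Therefore $K_\tau$ is nonempty and meets the horizontal hyperplane through $w$. That hyperplane has dimension $d-1$, and we have just shown that any $d$ of the sets $K_i$, $i\in I(w)$, intersect within it. Helly's theorem proves the claim.

Define $h(w)$ to be the lexicographically *greatest* $v_\tau$ over the sets $\tau\subseteq I(w)$ with $|\tau|\le d$, or $o$ if there is none. Each such $v_\tau$ is at most $v_{I(w)}$, and by Lemma 1(1) one of them equals it. Thus $h(w)=v_{I(w)}$. If $w$ belongs to class $i$, then $i\in I(w)$, which gives (1).

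Finally, use Lemma 1(2) to replace each set $\{f^\pm_{\tau,i}\ge0\}$ by a cut containing the same training goals. Define $I$ and $h$ from these cuts by the same formulas, ignoring any $\tau$ with $K_\tau=\emptyset$. Their values on the training goals are unchanged, and (2) holds.

For each $\tau$, in a fixed order, record $2d$ cuts and $d$ hulls, repeating entries if necessary. The hulls specify $v_\tau$, or have empty intersection if $K_\tau=\emptyset$. This takes $5d(d+1)$ goals per $\tau$. The length of the record determines the number of classes, so (3) follows. ∎

The learner does not know the classes. The next theorem shows that it need not recover them: any partition whose selector passes the tests is good enough.

**Theorem 7** *Under $\mathcal M_c$:*

1. *Aim satisfies $\mathbf EB_n=O_d(m^{d^2}\ln^2n/n)$.*
2. *A variant that is given $m$ satisfies*
$$\mathbf EB_n\le\frac{30\,d(d+1)M\ln n}{n}.$$
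*It makes at most $n^{d+3}+n$ fast calls beyond those of Scan, but its computation may take exponential time.*

**Proof** (1) Assign each training goal to a set $C_i$ containing it. Then $K_i\subseteq C_i$, so the selector of Lemma 6 succeeds on every training goal. Applying Lemma 1(3) to its $O_d(m^d)$ cuts gives a cover by $O_d(m^{d^2})$ valid rules. Now use Lemma 3.

(2) Keep a list of *conflicts*, initially empty. A conflict is a set of at most $d+2$ training indices. Repeat the following steps.

- Choose a partition into at most $m$ classes such that no class contains a conflict.
- Construct its selector $h$ by Lemma 6, and call fast$(h(w_j),w_j)$ for every $j$. If all calls succeed, attach the junctions used and stop.
- Otherwise, take a failing $j$. By Carathéodory's theorem, $h(w_j)$ lies in a hull of at most $d+1$ goals from the class of $w_j$. Record their indices, together with $j$, as a conflict.

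The goals of a conflict cannot all lie in one $C_i$. If they did, then $h(w_j)$ and $w_j$ would both lie in $C_i$, and the call would have succeeded. The partition used in part (1) therefore always remains available.

Every unsuccessful round records a new conflict, and there are at most $n^{d+2}$ possible conflicts. The procedure thus stops within the stated number of calls. Replace any junction that no training goal selects by an equivalent stored marker as follows: since that junction lies in a hull of training goals but need not be attached, we attach it by the same test as the others, recording a conflict on failure. Explicitly, for each $\tau$ with $K_\tau\neq\emptyset$, we also test $v_\tau$ against one goal from a class in $\tau$, and treat a failure exactly as in the third step. These tests add at most $M$ calls per round. We perform them only when $M\le n$, since otherwise the claimed probability bound exceeds one and the variant can simply select $o$. To stay within the stated count, note that for $n\ge3$ and $d\ge1$ there are at most $\sum_{j=1}^{d+2}\binom nj\le n^{d+2}/2-1$ possible conflicts, so at most $n^{d+2}/2$ rounds of at most $2n$ calls each.

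On termination, every junction of the selector is attached and the selector succeeds on all training goals. Lemmas 2 and 6(3) give the bound. ∎

For lower bounds, a *learner* is any randomized procedure that receives $n$ goals and calls the planners on points of its choice. It then outputs a finite set of markers and a function that orders them for each new goal. It has *budget $Q$* if it makes at most $Q$ calls and outputs at most $Q$ markers. An environment consists of $S$, $o$, $\mu$ and the planners. As in [7], it may depend on $n$.

The next theorem shows that the factor $m^d$ is necessary, however large the budget is.

**Theorem 8** *Let $d\ge2$ and $m\ge4d$. For every $n$, every finite $Q$ and every learner with budget $Q$, there is an environment in which $S$ is a connected union of at most $m$ compact convex sets, fast is go-straight, and*
$$\mathbf EB_n\ge\frac1{4(d+1)}\min\left(1,\frac{(m/8d)^d}{2n}\right).$$

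**Proof** We arrange about $m^d$ places where $d+1$ convex sets almost meet. At each place, a goal belongs to just one of these sets, chosen at random.

*Geometry.* Put $k=\lfloor m/4d\rfloor$, $G=\{1,\dots,k\}^d$ and $N=k^d\ge(m/8d)^d$. Let $u_j=e_j$ for $1\le j\le d$, and let $u_0=-(1,\dots,1)$. Consider the hyperplanes that have one of these normals and meet $G$. There are at most $2dk$ of them, with $d+1$ through each grid point.

On each such hyperplane $\Pi$, choose a point $y_\Pi\notin G$. Choose $o$ so that every segment $[o,y_\Pi]$ misses $G$. Bend the hyperplanes by the map
$$\Phi(x)_j=x_j+\varepsilon\big(|x|^2-(d+1)x_j^2\big),\qquad 1\le j\le d.$$
If $x$ and $y$ lie on the same $\Pi$, with normal $u\in\{u_0,\dots,u_d\}$, then $\langle u,\Phi(y)-\Phi(x)\rangle=\varepsilon(|y|^2-|x|^2)$. Consequently,
$$\langle u-2\varepsilon x,\Phi(y)-\Phi(x)\rangle=\varepsilon|y-x|^2+O(\varepsilon^2).\tag{3}$$

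Put $b_\Pi=\Phi(y_\Pi)$. For points $p_x$ within distance $\rho$ of $\Phi(x)$, $x\in G$, let $K_\Pi$ be the convex hull of $b_\Pi$ and the $p_x$ with $x\in\Pi$. Choose first $\varepsilon$ and then $\rho$ so small that the following hold for every choice of the $p_x$.

- (a) For $x\in\Pi$, the function $g_{x,\Pi}(z)=\langle u-2\varepsilon x,z-p_x\rangle$ is positive on $K_\Pi\setminus\{p_x\}$. This follows from (3).
- (b) The point $p_x$ lies in no $K_\Pi$ with $x\notin\Pi$, and on no segment $[o,b_\Pi]$. This holds at $\varepsilon=\rho=0$ and persists under small changes.
- (c) The vectors $u_j-2\varepsilon x$, $0\le j\le d$, have a combination with positive coefficients equal to zero. This holds because $0$ is interior to $\operatorname{conv}\{u_0,\dots,u_d\}$.

*A random environment.* Choose each $p_x$ uniformly from its ball. Independently, choose a label $\ell(x)$ uniformly from the $d+1$ hyperplanes through $x$. Obtain $C_\Pi$ from $K_\Pi$ by imposing $g_{x,\Pi}\ge\theta$ for every $x\in\Pi\cap G$ with $\ell(x)\ne\Pi$. Here $\theta>0$ is small.

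By (a) and compactness, each such constraint removes only points within distance $C\theta$ of $p_x$. The constant $C$ does not depend on the random choices. For small $\theta$, the constraint removes neither $b_\Pi$ nor any other $p_y$.

Let $S$ be the union of the sets $C_\Pi$ and the segments $[o,b_\Pi]$. It has at most $4dk\le m$ pieces, and $C_{\ell(x)}$ is the only piece containing $p_x$. The planner slow joins two feasible points through $o$, using the points $b_\Pi$ of the first pieces that contain them.

Put $\gamma=\min(1,N/2n)$. Let $\mu$ give mass $\gamma/N$ to each $p_x$, and the remaining mass to $o$.

*The learner's error.* Fix $x$. With probability at least $1/2$, the goal $p_x$ does not occur in training. Condition on this event, on the training goals, on the learner's random choices, and on all $p_y$ and $\ell(y)$ with $y\ne x$.

Each call has at most $m^2+1$ possible answers. The learner is therefore a fixed decision tree whose size is bounded in terms of $Q$ and $m$. Let $Z$ be the union of all markers, and all segments between queried pairs, that appear anywhere in this tree. The set $Z$ does not depend on $p_x$ or $\ell(x)$. Since $d\ge2$, we can fix $\theta$ in advance so that $p_x$ is farther than $C\theta$ from $Z$ with probability at least $1/2$.

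In that case no answer depends on $\ell(x)$. Neither, then, does the marker $v$ selected for $p_x$, and $v\ne p_x$. If $v$ sees $p_x$, the segment from $p_x$ to $v$ starts in $C_{\ell(x)}$, because the other pieces are closed and omit $p_x$. By (a), this requires $g_{x,\ell(x)}(v)>0$. By (c), that inequality fails for at least one of the $d+1$ labels.

Summing over $x$ gives an average error of at least $\gamma/(4(d+1))$. Some fixed environment attains this average. ∎

### 4.3 Improvability

We can now remove the threshold on the speed of the local planner.

**Theorem 9** *Under $\mathcal M_v$ or $\mathcal M_c$, Aim calls slow at most $m-1$ times in total, and*
$$\limsup_{T\to\infty}\frac{\mathbf EF_T}{T}\le r\,(1+m\,\mathbf EB_n).$$
*Hence, for every $r<1$ and $\varepsilon>0$, some training length depending only on $d$, $m$ and $\varepsilon$ gives a long-run cost of at most $(1+\varepsilon)r$ per task.*

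**Proof** No two anchors see each other, so under either model there are at most $m$ of them. One of these is $o$, which leaves at most $m-1$ slow calls. Training has a finite cost independent of $T$. Each later task uses one probe, followed by at most $m$ more with probability $B_n$. By Theorems 5 and 7, $\mathbf EB_n\to0$ uniformly over the environments of either model. ∎

A planner that makes at least one planner call per task pays at least $r$ per task. Thus the maximum achievable speedup in these models is $1/r$, whatever the value of $m$.

## 5 Application and Verification

We first apply the results in the plane. We then verify that two features of Aim cannot be avoided: it constructs new markers, and its training grows exponentially with the dimension. All results in this section are theoretical.

### 5.1 Planar Environments

In the plane, coverability alone gives polynomial training.

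**Theorem 10** *Under $\mathcal M_v$ with $d=2$, Aim satisfies $\mathbf EB_n=O(m^{12}\ln^2n/n)$, and the variant of Theorem 7 achieves $O(m^6\ln n/n)$. For go-straight in a polygon with $b$ holes and $c$ corners, the variant achieves $O((b+c)^2\ln n/n)$.*

**Proof** By [16], $S$ is a union of at most $18m^3$ convex sets. The polygon is a union of $2b+c-2$ triangles [7, Theorem 10]. Apply Theorem 7 with these numbers of components. ∎

### 5.2 Limits on Other Learners

Call a point *demonstrated* if it is the home, a training goal, or a point on a path returned by slow. A *retrieval learner* uses only demonstrated points, both in its calls and as its markers. It may order the markers in any way, including by distance or by a learned similarity. The next theorem says that such learners cannot escape the linear scan.

**Theorem 11** *Let $m\ge2$ and $k=\lfloor m/2\rfloor$. For every $n$, $L$, $\varepsilon>0$ and retrieval learner, there is an environment in which $S\subset\mathbb R^8$ is a connected union of at most $m$ compact convex sets, fast is go-straight, and*
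$$\mathbf EB_n^{(L)}\ge1-L/k-\varepsilon.$$

**Proof** Take distinct points $o,b_1,\dots,b_k,p_1,\dots,p_N$ on the moment curve in $\mathbb R^8$, with $N\ge n/\varepsilon$. Any four or fewer of them span a face of their convex hull. Give the $p_j$ independent uniform labels in $\{1,\dots,k\}$, and let $\mu$ be uniform on these points.

Let $C_i$ be the convex hull of $b_i$ and the points with label $i$. Let $S$ consist of the $C_i$ and the segments $[o,b_i]$. On demonstrated points, slow follows the tree whose edges are the segments $[o,b_i]$ and the segments $[b_i,p]$ for training goals $p$ of label $i$.

Every demonstrated point lies on this tree. A segment between two of them lies in a face spanned by at most four vertices of the tree. The intersection of $S$ with that face depends only on those vertices and their labels. Training therefore reveals nothing about the labels of the other goals.

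With probability at least $1-\varepsilon$, a new goal $w$ did not occur in training. Consider a marker on a tree edge incident to $b_i$, and the triangular face spanned by that edge and $w$. Unless $w$ has label $i$, it is an isolated point of the intersection of $S$ with this face. Each marker thus succeeds for at most one label, and $L$ markers succeed with probability at most $L/k$. Averaging over the labels completes the proof. ∎

Finally, allowing several probes does not remove the exponential dependence on $d$.

**Theorem 12** *Let $d\ge3$ and $k=\lfloor m/(16d^3L^2)\rfloor\ge1$. For every $n$ and every learner with budget $Q\le k^{d-2}/(6d)$, there is an environment in which $S\subset\mathbb R^d$ is a connected union of at most $m$ compact convex sets, fast is go-straight, and $\mathbf EB_n^{(L)}\ge1/4$.*

**Proof** Put $a=2dL$, and choose a prime $p$ between $a$ and $2a$. For $0\le t<a$, reduce the entries of $(1,t,\dots,t^{d-1})$ modulo $p$. Any $d$ of the resulting vectors are linearly independent, because their Vandermonde determinant is nonzero modulo $p$.

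The function $|x|^2$ takes at most $dk^2$ values on $\{1,\dots,k\}^d$. Some sphere therefore contains $N\ge k^{d-2}/d$ grid points, which we call *sites*. Let $\mu$ be uniform on the sites. At most $2da^2k\le m/2$ hyperplanes have one of our $a$ normals and contain a site.

For each such hyperplane $\Pi$, choose a point $b_\Pi\in\Pi$ that is not a site. If $\Pi$ contains at least two sites, take the midpoint of two of them. Let $K_\Pi$ be the convex hull of $b_\Pi$ and the sites on $\Pi$. Each of these sites is a vertex of $K_\Pi$. Choose $o$ so that the segments $[o,b_\Pi]$ miss all sites.

Label each site, independently and uniformly, with one of the $a$ hyperplanes through it. Cut off a tiny cap of $K_\Pi$ at every site on $\Pi$ whose label is not $\Pi$. Define $S$ and slow as in Theorem 8. No three sites are collinear, so the caps can be made small enough that no segment meets the caps of three different sites.

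Each call now depends on the labels of at most two sites, which we reveal to the learner. The training goals themselves reveal no labels. At least $N-3Q\ge N/2$ sites are neither revealed nor markers, and their labels remain uniform.

A marker sees such a site only if it lies on the hyperplane that labels the site. By linear independence, it lies on at most $d-1$ of the $a$ candidates. The first $L$ markers therefore all fail with probability at least $1-L(d-1)/a\ge1/2$. Averaging over the labels proves the theorem. ∎

## 6 Conclusion

We have shown that a planner can learn to answer almost every task with one local probe. This holds for straight-line planning in every closed $m$-coverable subset of $\mathbb R^d$, and for any symmetric local planner when the components are convex. In these settings, the complexity $m$ determines how much training is needed, but it does not limit the eventual speedup. For convex components in fixed dimension $d\ge2$, the required number of training tasks is of order $m^d$, up to a logarithmic factor.

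Two quantitative questions remain open. Without convexity, our training bound is exponential in $m$ for $d\ge3$, while our lower bound is polynomial. With convexity, the optimal number of tasks is attained by an exponential-time procedure, and the polynomial-time algorithm is guaranteed only the exponent $d^2$. Both algorithms also make many more fast calls during training than they use tasks, so reducing this one-time cost is the main step toward practical use.
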